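# Decentralized Learning in Zero-Sum Games: A One-Identity Proof for the $L_{R-I}$ Lagging Anchor Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of the stability theorem of Lu and Schwartz for the $L_{R-I}$ lagging anchor algorithm. Both parts of the theorem follow from the derivative of a single function. The same argument allows any number of actions and gives convergence from every interior initial state.**

## I. Introduction

A decentralized learner must adjust its strategy using nothing but its own actions and rewards. The linear reward-inaction ($L_{R-I}$) rule [1] meets this requirement, but in a zero-sum game its mean dynamics can circle a mixed Nash equilibrium forever. Dahl's lagging anchor [2] damps such oscillations by pulling each strategy toward an average of its past values. Lu and Schwartz [3] combined the two rules. For two-action zero-sum games whose Nash equilibria are fully mixed or strict, they proved that these equilibria are asymptotically stable under the resulting ordinary differential equation (ODE), and that its other equilibrium points are unstable.

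Their proof linearizes the ODE at each equilibrium point. A general-sum version is proved along the same lines in [4], and we know of no other published proof. Ding and Ushio [5] prove convergence for a policy gradient variant, again with two actions. Savcı [6] studies a related discrete-time anchored method by linearization, and leaves its global convergence as a conjecture.

In this paper, we measure the relative entropy from a Nash equilibrium to the strategies and to the anchors, and add the two. Differentiating the sum shows that it never increases. The Nash equilibrium then attracts a dense set of states, which leaves no room for another stable point. The ingredients are known from other settings and are credited in Section II.

This paper contributes

- a proof of Theorem 1 of [3] that needs no Jacobian, eigenvalue or list of equilibrium points;
- two strengthenings that require no additional argument: any number of actions, and attraction of all interior states.

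## II. Stability Methods for Two-Player Zero-Sum Matrix Games

Let the players have disjoint finite action sets $A_1$ and $A_2$, each with at least two actions. Their reward matrices are $R$ and $-R$, and their strategies are probability vectors $p$ and $q$. We join these into one vector $x=(p,q)$, with a coordinate $x_c$ for each $c\in A_1\cup A_2$. The set of all such vectors is denoted by $S$.

A point $z=(p^*,q^*)\in S$ is a *Nash equilibrium* if

$$p^TRq^*\;\le\; p^{*T}Rq^*\;\le\; p^{*T}Rq\qquad\text{for all }(p,q)\in S. \tag{1}$$

One exists by the minimax theorem. It is *fully mixed* if all its coordinates are positive. It is *strict* if it is pure and each player's action is the only best reply to the other's. For a strict equilibrium, the two ends of (1) are equal only when $(p,q)=z$.

The gain that a player makes by switching to action $c$ is

$$g_c(x)=\begin{cases}(Rq)_c-p^TRq, & c\in A_1,\\[2pt] p^TRq-(R^Tp)_c, & c\in A_2.\end{cases} \tag{2}$$

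If all gains vanish at $x$, then both players are indifferent among their actions, so $x$ is a Nash equilibrium that is not strict. Conversely, all gains vanish at a fully mixed Nash equilibrium.

Earlier stability arguments for dynamics of this kind fall into two groups.

### A. Linearization

The proof in [3] solves for five candidate equilibrium points and computes a $4\times4$ Jacobian. It treats a strict equilibrium by explicit eigenvalues, and a mixed one by the Routh table of a quartic. Instability takes seven further checks at corners, of which two are written out.

The anchor has the same form as a *quiescent phase* in population biology. Hadeler and Hillen [7] relate the eigenvalues of a system with such a phase to those of the system without it. Their relation can replace the Routh table, and we use it in Remark 2 to obtain a rate. A proof along that route still has to examine the Nash and non-Nash equilibrium points separately, and its conclusion is only local.

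### B. Relative Entropy

*1) No anchor:* The ODE of the $L_{R-I}$ rule is the replicator equation. In a zero-sum game it conserves the relative entropy from a fully mixed Nash equilibrium; see [8] and [9, Theorem A.1]. The first term of our identity (6) is this classical calculation.

*2) A fixed anchor:* Abe, Sakamoto and Iwasaki [10, Theorem 5.2] add a pull toward a fixed reference strategy. They show that the relative entropy from the resulting stationary point decreases through terms of the form $s+1/s-2$. Theirs is the closest calculation to ours. However, their limit is in general only an approximate Nash equilibrium.

*3) Coupled copies:* Adding logarithmic Lyapunov functions over coupled copies of a state is a standard device for population models with migration; see Hastings [11] and Li and Shuai [12]. We apply it with the anchor as the second copy.

No result of [7]–[12] is assumed below. Table I compares the approaches.

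**TABLE I. Comparison of proofs**

| | Proof in [3] | Linearization using [7] | This paper |
|---|---|---|---|
| Points examined | all equilibrium points | all equilibrium points | one Nash equilibrium |
| Calculation | $4\times4$ Jacobians, Routh table | $2\times2$ Jacobians, eigenvalue relation | one derivative |
| Instability | corner by corner | separate eigenvalue argument | follows from attraction |
| Convergence | local | local | from all interior states |

## III. Stability of the $L_{R-I}$ Lagging Anchor Algorithm

The algorithm keeps strategies $x=(p,q)$ and anchors $y=(\bar p,\bar q)$. A player who takes action $a$ and receives reward $r$ updates each of its own coordinates $c$ by

$$\Delta x_c=\eta\, r\,(\mathbf 1_{\{c=a\}}-x_c)+\eta\,(y_c-x_c),\qquad \Delta y_c=\eta\,(x_c-y_c), \tag{3}$$

with step size $\eta$. The theorem of [3] concerns the mean ODE of this rule,

$$\dot x_c=x_c\,g_c(x)+y_c-x_c,\qquad \dot y_c=x_c-y_c, \tag{4}$$

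which is equation (8) of that paper in our notation.

The state space is the compact set $S\times S$. It is forward invariant, because on it the derivatives of each probability vector sum to zero, and a coordinate equal to zero has nonnegative derivative. As in [3], equilibrium points outside this probability space are disregarded. We call a state *interior* if all its coordinates are positive, and we identify a Nash equilibrium $z$ with the state $(z,z)$.

The following statement contains Theorem 1 of [3], which has two actions per player and omits the clause about interior states.

**Theorem 1:** Suppose that every Nash equilibrium of a two-player zero-sum matrix game is fully mixed or strict. Then (4) has the following properties.

- Each Nash equilibrium is asymptotically stable and attracts every interior state.
- Every other equilibrium point is unstable.

*Proof:* Fix a Nash equilibrium $z=(p^*,q^*)$. With sums taken over the actions $c$ for which $z_c>0$, put

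$$V(x,y)=\sum_c z_c\Big(\ln\frac{z_c}{x_c}+\ln\frac{z_c}{y_c}\Big). \tag{5}$$

This is a sum of four relative entropies. It is therefore a continuous map from $S\times S$ to $[0,\infty]$ that vanishes only at $(z,z)$. Wherever $V$ is finite, (4) and (2) give

$$\begin{aligned}
-\dot V&=\sum_c z_c\,g_c(x)+\sum_c z_c\Big(\frac{y_c}{x_c}+\frac{x_c}{y_c}-2\Big)\\
&=\big(p^{*T}Rq-p^TRq^*\big)+\sum_c z_c\frac{(x_c-y_c)^2}{x_c\,y_c}.
\end{aligned} \tag{6}$$

Both terms are nonnegative, the first by (1). So the neighborhoods $\{V\le\varepsilon\}$ are forward invariant. They shrink to $(z,z)$ as $\varepsilon\to0$, and hence $(z,z)$ is stable.

We now use LaSalle's argument [13]. Along a solution that starts with $V<\infty$, the value of $V$ decreases to a finite limit. By continuity of $V$ and of the flow, $V$ is constantly equal to that limit along the solution $(x(t),y(t))$ issuing from any limit point. On this second solution both terms of (6) vanish for all $t\ge0$. We claim that $x=y=z$.

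*Case 1: $z$ is strict.* The first term forces $x=z$. The second then gives $y_c=x_c=1$ for the two equilibrium actions, so $y=z$.

*Case 2: $z$ is fully mixed.* The second term forces $x\equiv y$, so $\dot x=\dot y=0$. Every $x_c$ is positive because $V<\infty$, so (4) shows that all gains vanish at $x$, as they do at $z$. Vanishing of the gains means that $Rq$ has equal entries and $R^Tp$ has equal entries. This condition is linear. If $x\ne z$, it therefore also holds where the line through $x$ and $z$ meets the boundary of $S$. That point is a Nash equilibrium which is neither fully mixed nor strict, contrary to the hypothesis. Hence $x=y=z$.

Thus $(z,z)$ is the only limit point, and by compactness every solution that starts with $V<\infty$ converges to it. Since $V$ is finite near $(z,z)$ and at all interior states, the first assertion follows.

Any other equilibrium point $e$ has interior states arbitrarily close to it. Their solutions converge to $(z,z)$, so they leave the ball about $e$ of radius $\frac12\|e-(z,z)\|$. Hence $e$ is unstable. ∎

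Two remarks complete the comparison with [3]. Neither is used in the proof above.

*Remark 1 (the hypothesis):* The statement in [3] says "mixed" where its proof says "fully mixed". With two actions the two readings agree. Indeed, suppose that one player uses a pure action $a$ at a Nash equilibrium while the opponent mixes. Then the opponent is indifferent against $a$, and $a$ is a best reply to at least one of the opponent's two actions. This gives a pure equilibrium that is not strict, which both readings exclude.

*Remark 2 (the rate):* The proof in [3] also notes that convergence is exponential with two actions, although the theorem does not state this. The eigenvalue relation of [7] recovers the rate as follows.

Write $R=(r_{ij})$ and $u=r_{11}-r_{12}-r_{21}+r_{22}$. In the coordinates $(p_1,q_1)$, the $L_{R-I}$ part of (4) is

$$\big(\,p_1(1-p_1)(uq_1+r_{12}-r_{22}),\;\; q_1(1-q_1)(-up_1-r_{21}+r_{22})\,\big).$$

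Let $F$ be its Jacobian at $z$. If $z$ is strict, $F$ is diagonal with negative diagonal entries. If $z$ is fully mixed, then $u\neq0$, since otherwise all gains would vanish everywhere. In that case $F$ has trace zero and determinant $u^2p_1^*p_2^*q_1^*q_2^*>0$. Either way, each eigenvalue $\kappa$ of $F$ satisfies $\kappa\ne0$ and $\operatorname{Re}\kappa\le0$.

The linearization of (4) is $\dot\xi=F\xi+\zeta-\xi$, $\dot\zeta=\xi-\zeta$. Suppose it has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Its eigenvector satisfies $\zeta=\xi/(1+\lambda)$ with $\xi\neq0$, so

$$\kappa=1+\lambda-\frac1{1+\lambda}$$

is an eigenvalue of $F$. If $\lambda=0$, then $\kappa=0$. Otherwise $|1+\lambda|>1$, and so $\operatorname{Re}\kappa>0$. Both are impossible.

An equilibrium point of a $C^1$ vector field is exponentially stable when all eigenvalues of its Jacobian have negative real part [13]. Thus $(z,z)$ is exponentially stable, even under perturbations in $\mathbb R^4$ that leave the probability space. By Theorem 1, every solution with an interior initial state converges exponentially.

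We finish with the two examples of [3]. For the modified matching pennies game $R=\begin{bmatrix}1&2\\-1&1\end{bmatrix}$, we have $V=-\ln(p_1\bar p_1q_1\bar q_1)$, and (6) reads

$$-\dot V=2(1-p_1)+(1-q_1)+\frac{(p_1-\bar p_1)^2}{p_1\bar p_1}+\frac{(q_1-\bar q_1)^2}{q_1\bar q_1}.$$

This vanishes only at $(1,1,1,1)$. For matching pennies, $R=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$, the first term of (6) is identically zero. The whole decrease of $V$ then comes from the gap between the strategies and their anchors, which explains why the anchor removes the cycles of the $L_{R-I}$ rule.

## IV. Conclusion

The stability theorem of Lu and Schwartz follows from identity (6). The zero-sum property fixes the sign of the reward term, and the symmetric coupling of strategy and anchor turns the remaining terms into squares. Instability of the other equilibrium points needs no calculation.

The argument does not depend on the number of actions. It therefore also gives the extension to larger matrix games proposed as future work in [3], under the same hypothesis on the Nash equilibria. Like the original theorem, these results concern the ODE (4). We make no claim of almost sure convergence for the random recursion (3).

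## References

[1] M. A. L. Thathachar and P. S. Sastry, *Networks of Learning Automata: Techniques for Online Stochastic Optimization*. Kluwer, 2004.

[2] F. A. Dahl, "The lagging anchor algorithm: reinforcement learning in two-player zero-sum games with imperfect information," *Machine Learning*, vol. 49, pp. 5–37, 2002.

[3] X. Lu and H. M. Schwartz, "Decentralized learning in two-player zero-sum games: a $L_{R-I}$ lagging anchor algorithm," in *Proc. American Control Conference*, San Francisco, CA, 2011.

[4] H. M. Schwartz, *Multi-Agent Machine Learning: A Reinforcement Approach*. Wiley, 2014.

[5] S. Ding and T. Ushio, "Learning in two-player matrix games by policy gradient lagging anchor," *IEICE Trans. Fundamentals*, vol. E102-A, no. 4, pp. 708–711, 2019.

[6] C. Savcı, "GARIP: a running-average moving reference for last-iterate self-play in two-player zero-sum games," arXiv:2606.22688, 2026.

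[7] K. P. Hadeler and T. Hillen, "Coupled dynamics and quiescent phases," in *Math Everywhere*. Springer, 2007.

[8] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[9] M. Engel and G. Piliouras, "A stochastic variant of replicator dynamics in zero-sum games and its invariant measures," arXiv:2302.06969, 2023.

[10] K. Abe, M. Sakamoto, and A. Iwasaki, "Mutation-driven follow the regularized leader for last-iterate convergence in zero-sum games," arXiv:2206.09254, 2022.

[11] A. Hastings, "Global stability in Lotka-Volterra systems with diffusion," *J. Math. Biology*, vol. 6, pp. 163–168, 1978.

[12] M. Y. Li and Z. Shuai, "Global-stability problem for coupled systems of differential equations on networks," *J. Differential Equations*, vol. 248, pp. 1–20, 2010.

[13] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002, ch. 4.
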